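# Continuous factor loadings under jumps of infinite variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how active the jumps of latent factors can be before the continuous loadings can no longer be estimated at the usual rate. There are $N$ assets observed $M$ times on a fixed interval. The factors are strong, have bounded characteristics that are Hölder continuous in mean, and include at least one pure-jump direction. The residuals are martingales independent of the factors, with bounded spot covariance and bounded jumps. If the factor jumps have activity at most $r\in[1,2)$, the minimax rate for the span of the continuous loadings, as $N,M\to\infty$, is
$$M^{-1/2}+N^{-1}+(NM)^{-(2-r)/2}+(M\log M)^{-(2-r)/r}.$$
Hence root-$M$ estimation is possible exactly when $r\le 4/3$ and $\sqrt M=O(N)$. Truncation loses the root-$M$ rate as soon as $r>1$, and so does every estimator when $N$ is fixed. The optimal estimator follows a ridge of the empirical characteristic function of the principal components. It needs only an upper bound on $r$ and also estimates the number of continuous factors consistently.

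**Keywords:** High-frequency data, Latent factor model, Jump activity, Minimax rate, Empirical characteristic function

**JEL classification:** C14, C38, C58

## 1 Introduction

Exposures to continuous systematic risk can differ from exposures to systematic jumps. Pelger (2015) estimates the two separately in a large latent factor model. He splits each return by the threshold method of Mancini (2009) and applies principal component analysis to each part. His theory for this separation assumes finitely many jumps and establishes consistency. How much jump activity can the continuous loadings tolerate, and how accurately can they be estimated?

The volatility literature suggests an answer. Suppose that the $r$th powers of the jumps are summable. Jacod and Reiss (2014) show that for $r>1$ no estimator of integrated volatility has worst-case error of smaller order than $(M\log M)^{-(2-r)/2}$. Papagiannouli (2019) obtains the same rate for covariances. The continuous loadings are the eigenvectors of a continuous covariance matrix, so one would expect root-$M$ estimation to end at $r=1$.

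I show that, for the class of models in Assumption 1 and a large cross-section, it ends at $r=4/3$. If the continuous factors do not fill the factor space, some diversified portfolios of the factors have almost no Brownian component. Their returns are much smaller than $M^{-1/2}$, and the characteristic function of these returns remains informative at frequencies far above $\sqrt M$. Locating these portfolios determines the continuous loading space. A large cross-section is essential, because idiosyncratic Brownian motion would otherwise hide them.

The paper has three main results. Theorem 1 gives an estimator and its rate along every path $N,M\to\infty$. It allows stochastic volatility, leverage, stochastic jump intensities and cross-sectionally dependent residuals with jumps of any activity. Theorem 2 shows that the rate is optimal, including the logarithm, whenever there is a pure-jump direction. Theorem 3 shows that for $r\le4/3$, $\sqrt M/N\to0$ and weakly dependent residuals, separating the continuous factors has no first-order effect on the estimated loadings.

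The principal component step follows Bai (2003) and Pelger (2015). Related high-frequency factor theory is developed by Aït-Sahalia and Xiu (2017) and Kong (2018). Koike (2023) allows infinite-activity jumps when estimating the number of factors. Jacod and Podolskij (2013) test the rank of the volatility of a continuous process, and Belomestny and Trabs (2018) estimate low-rank diffusion matrices of time-changed Lévy processes. I am not aware of an earlier minimax rate for the range of a diffusion matrix in the presence of jumps.

Several ideas are borrowed. That small returns reveal a missing Brownian component underlies the tests of Aït-Sahalia and Jacod (2010) and Jing, Kong and Liu (2012). Characteristic functions of differenced increments are used by Jacod and Todorov (2014), who pass the barrier $r=1$ for volatility by assuming stable-like small jumps. No such shape is assumed here. Matching two characteristic exponents at low frequencies is the lower bound method of Jacod and Reiss (2014).

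Section 2 sets up the model and Section 3 defines the estimator. Section 4 contains the assumptions and the minimax rate, and Section 5 the distribution theory. Section 6 treats truncation and fixed cross-sections. Section 7 concludes. The proofs are in the appendices.

## 2 Model Setup

The $N$ log-prices follow
$$X(t)=\Lambda F(t)+e(t),\qquad t\in[0,1],$$
with a fixed number $K$ of factors. They are observed on a grid of mesh $\Delta=1/M$. Without a time argument, $X$, $F$ and $e$ denote the matrices of increments, so $X=F\Lambda^\top+e$. I write $F_j$ and $e_j$ for the $j$th increments, $e_{\cdot i}$ for the $i$th column of $e$, and $[\cdot,\cdot]$ for quadratic covariation at time 1. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Put $\delta=\min(N,M)$.

The loadings are normalized by $\Lambda^\top\Lambda=NI_K$. The Brownian part of $F$ moves in a subspace $V\subset\mathbb R^K$ of dimension $K^C\ge1$. Let $A$ be a $K\times K^C$ orthonormal basis of $V$, and let $\Pi=AA^\top$. The continuous loadings are $\Lambda^C=\Lambda A$. Only their span is identified, so the target is the projection
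$$P^C=\Lambda\Pi\Lambda^\top/N .$$
For two projections of equal rank, the squared spectral distance is one minus the smallest squared generalized correlation between their ranges.

## 3 Estimation Approach

First apply principal components to the untruncated returns. Let $\hat\Lambda$ be $\sqrt N$ times the leading $K$ orthonormal eigenvectors of $X^\top X$, and let $\hat F=X\hat\Lambda/N$. I treat $K$ as known. By Lemma B.1, Pelger's perturbed eigenvalue ratio with perturbation $N\delta^{-1/4}$ estimates it consistently.

Next, with $n=\lfloor M/2\rfloor$, define
$$\hat D_j=\hat F_{2j-1}-\hat F_{2j},\qquad \hat\phi(u)=\frac1n\sum_{j=1}^n\cos(u^\top\hat D_j),\qquad u\in\mathbb R^K .$$
Fix a small $\kappa>0$ and set
$$\epsilon=\delta^{-\kappa},\qquad \bar U=\min\Big\{M^{3/4}\log M,\ \sqrt{NM/(2L)}\Big\},$$
where $L$ is the bound in Assumption 1 below. Call $u$ *feasible* if $|u|\le\bar U$ and $\hat\phi(u)\ge\epsilon$.

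For $l=1,\dots,K$, let $\hat u_l$ be a longest feasible vector orthogonal to $\hat u_1,\dots,\hat u_{l-1}$. Among the longest ones, choose one with the largest value of $\hat\phi$. Any measurable choice will do, and $\hat u_l\ne0$ because $\hat\phi(0)=1$. Define
$$\hat m=\#\{l:|\hat u_l|>\sqrt M\log\delta\},\qquad \hat K^C=K-\hat m .$$
Let $\hat A$ be an orthonormal basis of $\{\hat u_1,\dots,\hat u_{\hat m}\}^\perp$. The estimators are
$$\hat\Pi=\hat A\hat A^\top,\qquad \hat\Lambda^C=\hat\Lambda\hat A,\qquad \hat P^C=\hat\Lambda\hat\Pi\hat\Lambda^\top/N .$$

The intuition is as follows. In a direction with a Brownian component, $\hat\phi$ falls below $\epsilon$ at frequencies of order $\sqrt{M\log\delta}$. Along $V^\perp$, for large $N$, it stays above $\epsilon$ at least up to a frequency $U$ of order $(M\log\delta)^{1/r}$. So $\hat\phi$ has a long, narrow ridge along $V^\perp$. At radius $U$, the jumps can move the crest sideways by order $U^{r-1}$. This is an angle of order $U^{r-2}$, which is roughly $M^{-1/2}$ at $r=4/3$.

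## 4 Consistency Results

### 4.1 Assumptions on Stochastic Processes

**Assumption 1. The class $\mathcal P(r,L)$.** Let $r\in[1,2)$ and $L\ge1$.

1. **Loadings.** $\Lambda$ is nonrandom, $\Lambda^\top\Lambda=NI_K$ and $|\Lambda_i|\le L$.

2. **Factors.** With $W$ a Brownian motion and $\tilde\mu$ a compensated Poisson measure of intensity $dt\,\nu(dz)$,
$$F(t)=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\gamma_s(z)\,\tilde\mu(ds,dz).$$
The coefficients are predictable, and each of $|b_t|$, $\|\sigma_t\|_F$, $|\gamma_t(z)|$ and $\int|\gamma_t|^r d\nu$ is at most $L$. Also $\mathbb E\operatorname{tr}([F,F]^{-1})\le L$.

3. **Continuous factors.** $V$ is nonrandom, $\Pi\sigma_t=\sigma_t$, and $c_t=\sigma_t\sigma_t^\top\succeq\Pi/L$.

4. **Regularity in time.**
$$\mathbb E|b_t-b_s|^2+\mathbb E\|\sigma_t-\sigma_s\|_F^2\le L|t-s|,\qquad \mathbb E\int|\gamma_t-\gamma_s|^rd\nu\le L|t-s|^{1/2}.$$

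5. **Residuals.** $e$ is a square integrable martingale in a filtration independent of that of the factors. It satisfies $d\langle e,e\rangle_t\preceq LI_N\,dt$ and $|e(t)-e(t-)|\le L$.

Part 4 holds if the drift and volatility are Itô semimartingales with bounded drift and bounded spot variance. It also allows the scale and the intensity of the jumps to be bounded processes of this kind. Part 5 is a uniform version of Pelger's approximate factor structure. It imposes no time regularity on the residuals and does not restrict their jump activity.

The condition on $[F,F]^{-1}$ ensures that every factor moves during the sample. It is used only to obtain $\|[F,F]^{-1}\|=O_p(1)$. Without it, the upper bounds below hold on the event $\{[F,F]\succeq I_K/L\}$, which covers compound Poisson jump factors.

### 4.2 Rate of Convergence

Define
$$\rho=M^{-1/2}+N^{-1}+(NM)^{-(2-r)/2}+(M\log M)^{-(2-r)/r}.$$

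**Theorem 1. Estimation of the continuous factor structure.** *Let $0<\kappa<\min\{1/12,(2-r)/8\}$. As $N,M\to\infty$ along any path, uniformly over $\mathcal P(r,L)$,*
$$\mathbb P(\hat K^C=K^C)\to1,\qquad \|\hat P^C-P^C\|=O_p(\rho).$$

The estimator involves $r$ only through the restriction on $\kappa$. For any $\bar r<2$, a single choice of $\kappa$ therefore attains $\rho$ for all $r\le\bar r$.

### 4.3 Optimality

If $K^C=K$, there is nothing to separate, and principal components estimate $P^C$ at rate $M^{-1/2}+N^{-1}$. In every other case $\rho$ cannot be improved.

**Theorem 2. Lower bound.** *Let $K^C<K$ and let $L\ge L_0(K,r)$ be sufficiently large. There is $c>0$ such that, along any path $N,M\to\infty$,*
$$\liminf\ \inf_{\tilde P}\ \sup_{\mathcal P(r,L)}\mathbb P\big(\|\tilde P-P^C\|\ge c\rho\big)\ge\tfrac12 ,$$
*where the infimum is over all estimators. The bound with only the last term of $\rho$ holds even if $\Lambda$ is known, $F$ is a Lévy process and the residuals are independent standard Brownian motions.*

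**Corollary 1. The threshold $4/3$.** *In the setting of Theorem 2, the minimax rate is $M^{-1/2}$ if and only if $r\le4/3$ and $\sqrt M=O(N)$. If $r>4/3$ and $\sqrt M=O(N)$, it is $(M\log M)^{-(2-r)/r}$.*

Indeed, when $\sqrt M=O(N)$ the third term of $\rho$ is $O(M^{-3(2-r)/4})$. This is dominated by the first term for $r\le4/3$ and by the last term for $r>4/3$.

## 5 Asymptotic Distribution

**Theorem 3. Expansion of the continuous loadings.** *Let Assumption 1 hold with $r\le4/3$, and let $0<\kappa<1/12$, $M\to\infty$ and $\sqrt M/N\to0$. Fix an asset $i$ with $\sum_k|[e,e]_{ki}|=O_p(1)$. There are random orthogonal matrices $H$, not depending on $i$, such that*
$$\sqrt M\,(H\hat\Lambda_i^C-\Lambda_i^C)=A^\top[F,F]^{-1}\sqrt M\,F^\top e_{\cdot i}+o_p(1).$$
*If the process $F$ and the basis $A$ do not depend on $(N,M)$, and $\sqrt MF^\top e_{\cdot i}$ converges stably to $N(0,\Gamma_i)$, then the left side converges stably to*
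$$N\big(0,\ A^\top[F,F]^{-1}\Gamma_i[F,F]^{-1}A\big).$$

The condition on $[e,e]$ is Pelger's Assumption 2. The convergence of $\sqrt MF^\top e_{\cdot i}$ is the standard central limit theorem for realized covariation. See Jacod and Protter (2012, Theorem 5.4.2), and Lemma C.6 of Pelger (2015) for $\Gamma_i$.

The expansion is the one that principal components would give if $V$ were known. It holds under the growth condition that Pelger uses for the total loadings, and it includes the boundary case $r=4/3$.

## 6 Differences to Truncation and to Fixed Cross-Sections

Both the change of estimator and the large cross-section are needed to pass $r=1$.

**Proposition 1.** *Let $1<r<2$, $L\ge L_0(K,r)$, $N\ge2K$ and $M\to\infty$.*

1. *Let $K=2$ and $K^C=1$. Let $\hat P^{\rm tr}$ project on the leading principal component of the returns $X_{j,i}1_{\{|X_{j,i}|\le\alpha\Delta^{\bar\omega}\}}$, where $\alpha>0$ and $0<\bar\omega<1/2$. For any growth of $N$, there are models in $\mathcal P(r,L)$ along which*
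$$\|\hat P^{\rm tr}-P^C\|=(1+o_p(1))\,M^{-(2-r)/2}.$$

2. *If $K^C<K$ and $N$ is fixed, the lower bound of Theorem 2 holds with $(M\log M)^{-(2-r)/2}$ in place of $\rho$ and with $c$ depending on $N$. This is so even if $\Lambda$ is known and the residuals are independent standard Brownian motions.*

At $r=4/3$ and $N\ge\sqrt M$, for example, truncation can have error $M^{-1/3}$, while the estimator of Section 3 has error $O_p(M^{-1/2})$.

## 7 Conclusion

Under Assumption 1, a large cross-section determines which risks are continuous at a faster rate than the Jacod–Reiss rate for their variances. With at least one pure-jump direction and $\sqrt M=O(N)$, the root-$M$ rate survives up to jump activity $4/3$ and no further.

The results are asymptotic, and I have not studied finite-sample tuning. They assume synchronous observations without microstructure noise. The upper bound uses the time regularity of the factor jumps, and I do not claim it without that condition.

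## A Structure of Appendix

Appendix B analyzes the principal components and the function $\hat\phi$. Appendix C proves Theorems 1 and 3. Appendix D proves Theorem 2 and Proposition 1. In Appendices B and C, constants depend only on $K,L,r,\kappa$, and stochastic orders are uniform over the class, except where the extra condition of Theorem 3 is used.

The jumps are bounded. So if the two integral conditions on $\gamma$ hold for some $r<4/3$, they also hold for $r=4/3$ with a larger constant. Put
$$a=M^{-1/2}+N^{-1}.$$
Since $(NM)^{-1/3}=(N^{-1})^{1/3}(M^{-1/2})^{2/3}\le a$, we have $\rho\asymp a$ for all $r\le4/3$. In Appendices B and C I may therefore assume
$$r\ge4/3,\qquad \kappa<(2-r)/8\le1/12,\qquad \int|\gamma_t|^rd\nu\le L'.$$

## B Some Intermediate Asymptotic Results

Write $Q=\Lambda/\sqrt N$ and $\hat Q=\hat\Lambda/\sqrt N$, and let $\lambda_k$ denote the $k$th largest eigenvalue.

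**Lemma B.1. Principal components.** *We have $N/\lambda_K(X^\top X)=O_p(1)$ and $\lambda_{K+1}(X^\top X)=O_p(N\delta^{-1/2})$. After multiplying $\hat\Lambda$ on the right by a suitable orthogonal matrix,*
$$\|\hat Q-Q\|=O_p(a),\qquad \hat F=F+e\Lambda/N+\mathcal E,\qquad \|\mathcal E\|_F=O_p(\delta^{-1/4}a).$$

*Proof.* **Step 1: Moments.** Fix a unit vector $w\in\mathbb R^N$. Independence and the martingale property give
$$\mathbb E|F^\top ew|^2\le L\Delta\sum_j\mathbb E|F_j|^2\le C/M .\tag{1}$$
For $t\in((j-1)\Delta,j\Delta]$, put $y(t)=e(t-)-e((j-1)\Delta)$. Integration by parts gives
$$(e^\top e-[e,e])w=\int_0^1y\,d(w^\top e)+\int_0^1(w^\top y)\,de .$$
We have $\mathbb E|y|^2\le LN\Delta$ and $\mathbb E(w^\top y)^2\le L\Delta$, so each integral has second moment at most $L^2N/M$.

The martingale $([e,e]_t-\langle e,e\rangle_t)w$ is purely discontinuous, and a jump $x$ of $e$ gives it the jump $x(w^\top x)$. Its second moment at time 1 is thus at most $L^3$. As $|\langle e,e\rangle_1w|\le L$,
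$$\mathbb E|e^\top ew|^2\le C(1+N/M).\tag{2}$$
Summing (1) and (2) over an orthonormal basis gives
$$\|e^\top F\|=O_p(\sqrt{N/M}),\qquad \|e\|^2\le\|e^\top e\|_F=O_p(N\delta^{-1/2}).$$
This bounds $\lambda_{K+1}(X^\top X)\le\|e\|^2$. The same integration by parts gives $F^\top F=[F,F]+O_p(M^{-1/2})$.

**Step 2: Eigenvectors.** Write $X^\top X/N=QF^\top FQ^\top+\Xi$, where
$$\Xi=(QF^\top e+e^\top FQ^\top)/\sqrt N+e^\top e/N .$$
By Step 1, $\|\Xi\|=O_p(\delta^{-1/2})$ and $\|\Xi Q\|=O_p(a)$. Weyl's inequality now gives the claim about $\lambda_K$.

Let $P^\perp=I-QQ^\top$ and $d=\|P^\perp\hat Q\|$. Multiplying the eigenvector equation by $P^\perp$ gives
$$d\,\lambda_K(X^\top X/N)\le\|\Xi\hat Q\|\le\|\Xi Q\|+\|\Xi\|\,d .$$
Hence $d=O_p(a)$. Rotate $\hat Q$ so that $Q^\top\hat Q$ is symmetric and positive semidefinite. Its square is $I-\hat Q^\top P^\perp\hat Q$, so $\|Q^\top\hat Q-I\|\le d^2$ and $\|\hat Q-Q\|\le d+d^2$. Finally,
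$$\mathcal E=(F+e\Lambda/N)(Q^\top\hat Q-I)+eP^\perp\hat Q/\sqrt N$$
has Frobenius norm $O_p(a^2+\delta^{-1/4}a)$, and $a\le2\delta^{-1/2}$. ∎

Rotating $\hat\Lambda$ rotates the admissible choices of $\hat u_l$ and $\hat A$, and leaves $\hat\Lambda^C$ unchanged. From now on I use the rotation of Lemma B.1.

Let $s_j=2(j-1)\Delta$, and let $\mathbb E_j$ be conditional expectation given the joint filtration at time $s_j$. Let $h_j$ equal $1$ on $(s_j,s_j+\Delta]$, $-1$ on $(s_j+\Delta,s_j+2\Delta]$, and $0$ elsewhere. Freezing the coefficients at $s_j$ gives
$$B_j=\sigma_{s_j}\!\int h_j\,dW,\qquad J_j=\iint h_j\gamma_{s_j}\,d\tilde\mu,\qquad Z_j=\Lambda^\top(e_{2j-1}-e_{2j})/N .$$
Set
$$D_j=B_j+J_j+Z_j,\qquad \phi(u)=\frac1n\sum_j\mathbb E_j\cos(u^\top D_j).$$

**Lemma B.2. Shape of the ridge.** *For $|u|\le\bar U$:*

1. $0<\phi(u)\le\exp(-\Delta|\Pi u|^2/L)$.
2. *If $u\in V^\perp$, then $\phi(u)\ge\frac12\exp(-2L'\Delta|u|^r)$.*
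3. *$\nabla\phi(u)=-2\Delta\phi(u)\{\bar c(u)u+\beta(u)\}$, where $\bar c(u)$ is a convex combination of the $c_{s_j}$ and $|\beta(u)|\le C(|u|^{r-1}+|u|/N)$.*

*Proof.* Conditionally, $B_j,J_j,Z_j$ are independent and the first two are symmetric. Therefore
$$w_j(u):=\mathbb E_j\cos(u^\top D_j)=\exp\{-\Delta u^\top c_{s_j}u-2\Delta\psi_j(u)\}\,\chi_j(u),$$
where $\psi_j(u)=\int(1-\cos(u^\top\gamma_{s_j}))\,d\nu$ and $\chi_j(u)=\mathbb E_j\cos(u^\top Z_j)$. The inequalities $1-\cos x\le|x|^r$ and $|\sin x|\le|x|^{r-1}$ give
$$0\le\psi_j(u)\le L'|u|^r,\qquad |\nabla\psi_j(u)|\le L'|u|^{r-1}.$$
Since $\mathbb E_jZ_jZ_j^\top\preceq(2L\Delta/N)I$ and $|u|^2\le NM/(2L)$,
$$\tfrac12\le\chi_j(u)\le1,\qquad |\nabla\chi_j(u)|\le2L\Delta|u|/N .$$
This proves parts 1 and 2. For part 3, note that $\nabla\phi/\phi$ is the average of the $\nabla\log w_j$ with the positive weights $w_j/(n\phi)$. ∎

In part 3 the same factor $\phi(u)$ multiplies the Brownian term and the jump bias. This is why one can work at frequencies where $\phi$ is small without estimating spot volatility.

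**Lemma B.3. Uniform approximation.** *Put $\eta=M^{-(3-r)/(2r)}+\delta^{-1/4}a$. Then*
$$\sup_{|u|\le\bar U}|\hat\phi(u)-\phi(u)|=o_p(\epsilon).$$
*Moreover, uniformly in $\sqrt M\le|u|\le\bar U$,*
$$|\nabla\hat\phi(u)-\nabla\phi(u)|\le O_p(\Delta)\big\{M^{(r-1)/2}+|\Pi u|/\sqrt M+\eta|u|\big\}.$$

*Proof.* **Step 1: Decomposition.** Because $\int h_j\,dt=0$, we have $\hat D_j=D_j+R_j+R_j'+R_j''$, where
$$R_j=\int h_j(\sigma_t-\sigma_{s_j})\,dW_t,\qquad R_j''=\mathcal E_{2j-1}-\mathcal E_{2j},$$
$$R_j'=\int h_j(b_t-b_{s_j})\,dt+\iint h_j(\gamma_t-\gamma_{s_j})\,d\tilde\mu .$$
Note that $R_j\in V$. For predictable $f$, the Burkholder–Davis–Gundy inequality and subadditivity of $x^{r/2}$ give $\mathbb E|\iint f\,d\tilde\mu|^r\le C\,\mathbb E\iint|f|^rd\nu\,dt$. With Assumption 1 this yields
$$\mathbb E_j|D_j|^2\le C\Delta,\quad \mathbb E|J_j|^r\le C\Delta,\quad \mathbb E|R_j|^2\le C\Delta^2,\quad \mathbb E|R_j'|^r\le C\Delta^{3/2}.\tag{3}$$
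Also $\sum_j|R''_j|^2\le2\|\mathcal E\|_F^2$. It follows that
$$\frac1n\sum_j|\hat D_j-D_j|=O_p(\Delta+\sqrt\Delta\,\eta).\tag{4}$$

**Step 2: Sampling error.** Let $\phi^0(u)=n^{-1}\sum_j\cos(u^\top D_j)$. For a square integrable discrete martingale $Y$ starting at zero, Bercu and Touati (2008, Theorem 2.1) prove
$$\mathbb P\big(|Y_n|\ge x,\ [Y]_n+\langle Y\rangle_n\le y\big)\le2e^{-x^2/(2y)}.$$
For $Y_n=n(\phi^0-\phi)(u)$, the two variations sum to at most $5n$. For a coordinate of $n\nabla(\phi^0-\phi)(u)$, they sum to at most $2\sum_j|D_j|^2+C$. This last bound is $O_p(1)$ and does not depend on $u$.

Take a union bound over a $1/M$-net of the ball of radius $\bar U$, which has polynomially many points in $M$. The Lipschitz constants of $\phi^0-\phi$ and of its gradient are $O_p(\sqrt\Delta)$ and $O_p(\Delta)$. So, over the whole ball,
$$\sup|\phi^0-\phi|=O_p(\sqrt{\Delta\log M}),\qquad \sup|\nabla\phi^0-\nabla\phi|=O_p(\Delta\sqrt{\log M}).\tag{5}$$

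**Step 3: Values.** The definition of $\bar U$ gives $\bar U\sqrt\Delta\,a\le M^{-1/4}\log M+N^{-1/2}\le C$. By (4),
$$\sup|\hat\phi-\phi^0|=O_p\big(M^{-1/4}\log M+M^{-3(2-r)/(4r)}\log M+\delta^{-1/4}\big).$$
This bound and the first bound in (5) are $o_p(\epsilon)$, because $\epsilon=\delta^{-\kappa}\ge M^{-\kappa}$ and $\kappa<(2-r)/8$.

**Step 4: Gradients.** Drop the index $j$. Since $u^\top R=(\Pi u)^\top R$,
$$\begin{aligned}|\hat D\sin(u^\top\hat D)-D\sin(u^\top D)|\le{}&|\hat D-D|+|\Pi u||D||R|+|u||D||R''|\\&+|D|\min\{2,|u||R'|\}.\end{aligned}$$
Average each term over $j$. By (4) and $|u|\ge\sqrt M$, the first gives $O_p(\Delta)(1+\eta|u|)$. By Cauchy–Schwarz, the second gives $O_p(\Delta^{3/2})|\Pi u|$ and the third gives $O_p(\Delta\eta)|u|$. The last term is at most
$$|u|\,(|B|+|Z|+\sqrt\Delta)\,|R'|+2|J|1_{\{|J|>\sqrt\Delta\}} .$$
Use Hölder's inequality for the conditionally Gaussian $B$, and the independence of $Z$ and $R'$. Then (3) gives
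$$\mathbb E\big[(|B|+|Z|+\sqrt\Delta)|R'|\big]\le C\Delta^{1/2+3/(2r)}\le C\Delta\eta .$$
Finally,
$$\mathbb E\big[|J|1_{\{|J|>\sqrt\Delta\}}\big]\le\Delta^{(1-r)/2}\,\mathbb E|J|^r\le C\Delta M^{(r-1)/2}.$$
None of the random averages in these bounds depends on $u$. Adding (5) completes the proof. ∎

## C Estimation of the Continuous Loadings

**Proof of Theorem 1.** Let $m=K-K^C$. Take $\delta$ large and work on the event $\sup_{|u|\le\bar U}|\hat\phi-\phi|\le\epsilon/2$, whose probability tends to one.

**Step 1: The ridge is narrow.** Every feasible $u$ has $\phi(u)\ge\epsilon/2$. By Lemma B.2(1),
$$|\Pi u|\le C\sqrt{M\log\delta}.\tag{6}$$

**Step 2: The ridge is long.** Put
$$U_*=\min\Big\{\bar U,\ \Big(\frac{M}{2L'}\log\frac1{3\epsilon}\Big)^{1/r}\Big\}.$$
As $r\ge4/3$,
$$U_*\asymp\min\{\sqrt{NM},\,(M\log\delta)^{1/r}\},\qquad U_*/\sqrt M\ge c\,\delta^{(2-r)/(2r)}.\tag{7}$$
By Lemma B.2(2), every $u\in V^\perp$ of length $U_*$ has $\phi(u)\ge3\epsilon/2$ and is feasible. For $l\le m$, counting dimensions shows that one such $u$ is orthogonal to $\hat u_1,\dots,\hat u_{l-1}$. Hence $|\hat u_l|\ge U_*$ for $l\le m$.

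**Step 3: The number of continuous factors.** Let $v_l=\hat u_l/|\hat u_l|$. By (6) and (7), $|\Pi v_l|=o(1)$ for $l\le m$. The projection $\tilde\Pi=I-\sum_{l\le m}v_lv_l^\top$ has the same rank as $\Pi$, so
$$\|\tilde\Pi-\Pi\|_F^2=2\sum_{l\le m}|\Pi v_l|^2=o(1).\tag{8}$$
For $l>m$ we have $\tilde\Pi\hat u_l=\hat u_l$, and therefore $|\hat u_l|\le2|\Pi\hat u_l|\le C\sqrt{M\log\delta}$. The cutoff $\sqrt M\log\delta$ eventually lies strictly between this bound and $U_*$. Thus $\hat m=m$ and $\hat\Pi=\tilde\Pi$.

**Step 4: The first-order condition.** Fix $l\le m$ and put
$$p=\Pi\hat u_l,\qquad \tau=p-\sum_{k\le l}v_k(v_k^\top p).$$
By construction, $\hat u_l$ maximizes $\hat\phi$ on the sphere of radius $|\hat u_l|$ in $\{\hat u_1,\dots,\hat u_{l-1}\}^\perp$. The vector $\tau$ is tangent to this sphere at $\hat u_l$, so $\tau^\top\nabla\hat\phi(\hat u_l)=0$.

We have $|\tau|\le|p|$ and $|\tau-p|\le\sum_{k\le l}|\Pi v_k||p|=o(1)|p|$. By part 3 of Assumption 1,
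$$\tau^\top\bar c(\hat u_l)\hat u_l=\tau^\top\bar c(\hat u_l)p\ge|p|^2/(2L).$$
Multiply the identity in Lemma B.2(3) by $\tau^\top$ and use $\phi(\hat u_l)\ge\epsilon/2$. This gives
$$|p|\le2L|\beta(\hat u_l)|+\frac{2L}{\Delta\epsilon}\,|\nabla\hat\phi(\hat u_l)-\nabla\phi(\hat u_l)| .$$
By (6), $|p|/\sqrt M\le CM^{(r-1)/2}$. Apply Lemma B.3 and divide by $|\hat u_l|\ge U_*$:
$$|\Pi v_l|\le C(U_*^{r-2}+N^{-1})+O_p\Big(\frac{M^{(r-1)/2}}{\epsilon U_*}+\frac\eta\epsilon\Big).$$

**Step 5: Collecting rates.** Since $(r-1)/(2r)\ge1/8$, (7) gives
$$\frac{M^{(r-1)/2}}{\epsilon U_*}=\frac{U_*^{r-2}}{\epsilon}\Big(\frac{\sqrt M}{U_*}\Big)^{r-1}\le CU_*^{r-2}\,\delta^{\kappa-(2-r)/8}=o(U_*^{r-2}).$$
Next, $\frac{3-r}{2r}=\frac{2-r}{r}+\frac{r-1}{2r}$, so
$$\eta/\epsilon\le M^{-(2-r)/r}M^{\kappa-1/8}+\delta^{\kappa-1/4}a=o\big((M\log M)^{-(2-r)/r}+a\big).$$
If $N\ge M^{(2-r)/r}$, then $\log\delta\asymp\log M$. Otherwise $(M\log\delta)^{-(2-r)/r}\le N^{-1}$. In both cases, (7) and (8) give
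$$\|\hat\Pi-\Pi\|=O_p\big(N^{-1}+(NM)^{-(2-r)/2}+(M\log M)^{-(2-r)/r}\big)+o_p(M^{-1/2}).\tag{9}$$
The theorem follows from $\|\hat P^C-P^C\|\le2\|\hat Q-Q\|+\|\hat\Pi-\Pi\|$ and Lemma B.1. ∎

**Proof of Theorem 3.** With $r=4/3$ and $\sqrt M/N\to0$, the right side of (9) is $o_p(M^{-1/2})$. The rotation argument of Lemma B.1 then gives an orthogonal $H$ with $\hat AH^\top=A+o_p(M^{-1/2})$.

The eigenvector equation reads $X^\top\hat F=\hat\Lambda\hat F^\top\hat F$. Its $i$th row gives
$$\hat F^\top\hat F(\hat\Lambda_i-\Lambda_i)=\hat F^\top e_{\cdot i}-\hat F^\top(\hat F-F)\Lambda_i .$$
By Lemma B.1, $\hat F-F=e\Lambda/N+\mathcal E$ with $\|\mathcal E\|_F=o_p(M^{-1/2})$. Also $\|e\Lambda/N\|_F^2=O_p(N^{-1})$, and $F^\top e\Lambda/N=O_p((NM)^{-1/2})$ by (1). Hence $\hat F^\top(\hat F-F)=o_p(M^{-1/2})$.

The martingale $\Lambda^\top e(t)/N$ has spot covariance at most $(L/N)I$. Integration by parts as in Lemma B.1 gives
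$$\Lambda^\top e^\top e_{\cdot i}/N=\frac1N\sum_k\Lambda_k[e,e]_{ki}+O_p((NM)^{-1/2})=o_p(M^{-1/2}).$$
Since $|e_{\cdot i}|=O_p(1)$, we get $\hat F^\top e_{\cdot i}=F^\top e_{\cdot i}+o_p(M^{-1/2})$. Now $\hat F^\top\hat F=[F,F]+o_p(1)$, and $F^\top e_{\cdot i}=O_p(M^{-1/2})$ by (1). Therefore
$$\hat\Lambda_i-\Lambda_i=[F,F]^{-1}F^\top e_{\cdot i}+o_p(M^{-1/2}).$$
Substituting into $H\hat\Lambda_i^C=(\hat AH^\top)^\top\hat\Lambda_i$ proves the expansion. The limit law follows from stable convergence. ∎

## D Lower Bounds

The following conventions apply to all constructions.

The columns $q_1,\dots,q_K$ of $Q$ are normalized indicators of disjoint blocks of $\lfloor N/(2K)\rfloor$ assets. Let $S$ be a $K$-dimensional symmetric pure-jump Lévy process whose coordinates are independent with Lévy density $|x|^{-3/2}1_{\{|x|\le1\}}$. Then $[S,S]$ is diagonal, and each diagonal entry has Laplace transform at most $\exp(-ct^{1/4})$ for $t\ge1$. So $\mathbb E\operatorname{tr}([S,S]^{-1})<\infty$. An independent copy of $S$ is added to every factor process below, which ensures $[F,F]\succeq[S,S]$.

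In the two-point arguments I specify only the first two factor coordinates, where the Brownian direction is $(1,\pm\theta)^\top$ with $\theta\le1$. Another $K^C-1$ coordinates carry independent standard Brownian motions. Adding the same independent process under both hypotheses cannot increase total variation distance.

The two targets $P^C$ are at distance $2\theta/(1+\theta^2)\ge\theta$. If the total variation distance between the laws of the data tends to zero, every estimator therefore errs by at least $\theta/2$ with probability at least $1/2-o(1)$ under one hypothesis.

Call a law on $\mathbb R^2$ *$U$-band-limited* if its characteristic function vanishes for $|u|>U$.

**Lemma D.1. A pair that agrees at low frequencies.** *Let $U\ge1$ and $\theta=U^{r-2}$. There are symmetric Lévy processes $Y^\pm$ in $\mathbb R^2$, with Brownian parts $(1,\pm\theta)^\top W$ and Lévy measures $\nu_\pm$, such that:*

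1. *$\int|x|^rd\nu_\pm\le C$, and $\nu_\pm(|x|>1)\to0$ as $U\to\infty$.*
2. *$Y^+(\Delta)+\xi$ and $Y^-(\Delta)+\xi$ have the same law for every independent $U$-band-limited $\xi$.*

*Proof.* Let $\zeta$ be real, smooth, even, compactly supported and equal to one on the unit disc. Let $k$ be the real even Schwartz function with Fourier transform $u_1u_2\zeta(u)$. Note that $\int k=0$. Define
$$\nu_\pm(dx)=\theta U^4\,(|k|\pm k)(Ux)\,dx .$$
The substitution $y=Ux$ gives $\int|x|^rd\nu_\pm\le2\int|y|^r|k|$ and $\nu_\pm(|x|>1)\le2\int_{|y|>U}|y|^r|k|$. This proves part 1.

The characteristic exponents are $\Psi_\pm(u)=\frac12(u_1\pm\theta u_2)^2+\int(1-\cos(u^\top x))\,d\nu_\pm$. Their difference is
$$\Psi_+(u)-\Psi_-(u)=2\theta u_1u_2\,(1-\zeta(u/U)),$$
which vanishes for $|u|\le U$. This proves part 2. ∎

Below, jumps of norm greater than one are deleted at the end of each construction. The jump laws are symmetric, so this creates no drift. In each case the probability that anything is deleted tends to zero. The resulting models lie in $\mathcal P(r,L)$ for $L\ge L_0(K,r)$.

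Let $g$ be an even, $1$-band-limited Schwartz probability density on $\mathbb R^2$. One such density is the normalized square of a real even Schwartz function whose Fourier transform is supported in the disc of radius $1/2$.

**Proof of Theorem 2.** It suffices to prove the bound for each term of $\rho$.

**Step 1: The term $(M\log M)^{-(2-r)/r}$.** Take $U=(M\log M)^{1/r}$ in Lemma D.1, and let the residuals be independent standard Brownian motions. Add to $Y^\pm$ an independent compound Poisson process with rate $2M\log M=2U^r$ and jump density $U^2g(Ux)$. Its Lévy measure has $r$th moment $2\int|y|^rg$, and its mass outside the unit disc tends to zero.

With probability at least $1-M\cdot M^{-2}$, every sampling interval contains a jump of the added process. Condition on jump times with this property. The increments are then independent, and each contains an independent $U$-band-limited summand. By Lemma D.1 they have the same law under both hypotheses. The total variation distance is thus $o(1)$, and $\theta=(M\log M)^{-(2-r)/r}$.

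**Step 2: The term $(NM)^{-(2-r)/2}$.** Take $U=\sqrt{NM}$, factors $Y^\pm$, and residuals $e=(q_1,q_2)\xi$ for an independent planar martingale $\xi$. The data then depend on the hypothesis only through $Y^\pm+\xi/\sqrt N$. I construct $\xi$ so that the increments of $\xi/\sqrt N$ are independent and $U$-band-limited.

Let $\varphi$ be the standard normal density on $\mathbb R^2$. Since $g$ is even,
$$(g*\varphi)(x)=\varphi(x)\int e^{-|y|^2/2}\cosh(x^\top y)\,g(y)\,dy\ge\pi_0\varphi(x),$$
where $\pi_0=\int e^{-|y|^2/2}g(y)\,dy\in(0,1)$. So $g*\varphi=\pi_0\varphi+(1-\pi_0)f$ for an even density $f$ with finite variance.

Define a martingale on $[0,1]$ using an exponential clock of rate $2\log(1/\pi_0)$. It starts at zero. If the clock rings before time $1/2$, it makes one jump with density $f$ and then stays constant. Otherwise it follows $\sqrt2$ times a Brownian motion on $[1/2,1]$. Its spot covariance is bounded, and its terminal density is $g*\varphi$, which is $1$-band-limited.

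Let $\xi$ concatenate $M$ independent copies, with time scaled by $\Delta$ and space by $\sqrt\Delta$. This preserves the bound on the spot covariance. A jump of norm greater than one occurs with probability at most $M\int_{|y|>\sqrt M}f\to0$. Lemma D.1 gives total variation distance $o(1)$, with $\theta=(NM)^{-(2-r)/2}$.

**Step 3: The term $N^{-1}$.** Take factors $Y^\pm=(1,\pm1/N)^\top W$ and residuals $e^\pm=(q_1,q_2)\xi^\pm$, where $\xi^\pm=(1,\mp1)^\top W'$ for an independent Brownian motion $W'$. Under both hypotheses, $Y^\pm+\xi^\pm/\sqrt N$ is a Brownian motion with covariance $\operatorname{diag}(1+N^{-1},\,N^{-1}+N^{-2})$. The data have the same law, and $\theta=1/N$.

**Step 4: The term $M^{-1/2}$.** Let $F$ be $S$ plus standard Brownian motions in the first $K^C$ coordinates, and let $e$ be a standard Brownian motion in $\mathbb R^N$. There are $N'\ge N/2$ assets outside the blocks. For a sign vector $\omega$ supported on these assets, replace $q_1$ by
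$$q_\omega=\sqrt{1-\theta^2}\,q_1+\theta\omega/\sqrt{N'} .$$
The Varshamov–Gilbert bound gives at least $2^{N'/8}$ sign vectors at mutual Hamming distance at least $N'/8$. For $\theta\le1/2$, applying the difference of two targets to $q_1$ shows that their distance is at least $\sqrt{1-\theta^2}\,|q_\omega-q_{\omega'}|\ge\theta/2$.

Even if $F$ is revealed, the Kullback–Leibler divergence between two of these models is only
$$\tfrac12NM\,|q_\omega-q_{\omega'}|^2\sum_j\mathbb EF_{j,1}^2\le CNM\theta^2 .$$
Take $\theta=c/\sqrt M$ with $c$ small. Fano's inequality (Tsybakov, 2009, Chapter 2) shows that every estimator errs by at least $\theta/4$ with probability at least $1/2$ in one of the models, for large $N$. ∎

**Proof of Proposition 1.** **Part 1.** Let $J$ be a symmetric compound Poisson process with jumps $\pm M^{-1/2}$ and total rate $M^{r/2}$. Take $e=0$ and $F=Y+S$, where $Y=(W+J,J)^\top$. This model belongs to the class. With the block loadings, truncating returns amounts to truncating each coordinate of $F_j$ at a common level $\ell\asymp M^{-\bar\omega}$.

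With probability tending to one, $\max_j|Y_j|\le\ell/2$. On this event the truncated factor increment is $Y_j+T_j$, where $|T_{j,k}|\le\min\{|S_{j,k}|,2\ell\}$. The process $S$ has integrable total variation, so independence gives
$$\sum_j|Y_j||T_j|=O_p(M^{-1/2}),\qquad \sum_j|T_{j,1}T_{j,2}|=O_p(M^{-1}),\qquad \sum_j|T_j|^2=O_p(\ell).$$
The sum $\sum_jY_{j,1}Y_{j,2}$ has mean $M^{r/2-1}$ and variance $O(1/M)$. As $r>1$, the truncated $2\times2$ covariance matrix has off-diagonal entry $(1+o_p(1))M^{r/2-1}$. It also converges in probability to $\operatorname{diag}(1,0)$. Its leading eigenvector therefore makes an angle $(1+o_p(1))M^{r/2-1}$ with the true direction $(1,0)^\top$.

**Part 2.** Restrict the Fourier transform of $\sqrt\varphi$ to a disc of radius $R$, invert it and normalize in $L^2$. Call the result $h$. Then $h^2$ is a $2R$-band-limited density. By Plancherel's identity,
$$\|h^2-\varphi\|_{L^1}\le2\|h-\sqrt\varphi\|_{L^2}\le Ce^{-cR^2},$$
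which is at most $M^{-2}$ for $R=C'\sqrt{\log M}$.

Let $e$ be a standard Brownian motion in $\mathbb R^N$, and put $\xi=(q_1,q_2)^\top e$. The rest of $e$ is independent of $\xi$ and has the same law under both hypotheses. Each increment of $\xi/\sqrt N$ is within total variation distance $M^{-2}$ of a $U$-band-limited law, with $U=2R\sqrt{NM}$. Lemma D.1 gives two hypotheses at total variation distance at most $2/M+o(1)$, with $\theta\asymp(NM\log M)^{-(2-r)/2}$. ∎
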